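# Stable combination tests without a mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable combination test of Ling and Rho (2021) with index $1\le\alpha<2$ is known to be asymptotically exact when extremes do not cluster and the p-values are $\rho$-mixing with $\sum_j\rho(2^j)<\infty$. This paper replaces that rate by the inequality $\rho(m)<|\cos(\pi/\alpha)|$ at a single lag $m$, and shows that the constant is optimal. The accompanying conditions all follow from the original hypotheses. For jointly normal scores, they hold whenever the canonical correlation between past and future is bounded away from one. The exact sparse detection boundary of the test is also determined.

*Key words and phrases*: Additive combination test; maximal correlation; long memory; stable distribution.

## 1 Introduction

A global test often has to be assembled from many p-values whose joint distribution is unknown. The Cauchy combination test (CCT) of Liu and Xie (2020) does this by averaging Cauchy transforms of the p-values. The stable combination test (SCT) of Ling and Rho (2021) uses a strictly stable law of index $\alpha$ instead. Most guarantees for such tests concern significance levels tending to zero; see Fang et al. (2023) and Gui et al. (2023).

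This paper concerns fixed levels. Ling and Rho (2021, Theorem 1), building on Jakubowski and Kobus (1989), showed that the null distribution of the SCT statistic converges to its nominal stable law. For $\alpha<1$, their assumptions involve only the extreme p-values. For $1\le\alpha<2$, a range that includes the CCT, the many moderate terms also matter. These are controlled by requiring that the maximal correlation $\rho(m)$ across a gap of length $m$ satisfy
$$\sum_{j\ge1}\rho(2^j)<\infty. \tag{1}$$

The same difficulty appears throughout the theory of stable limits. Davis (1983) and Basrak et al. (2012) impose a separate hypothesis on the truncated terms, and Bartkiewicz et al. (2011) impose conditions on block sums. Tyran-Kamińska (2010, Lemma 4.8) controls the truncated terms under (1). Exact thresholds are known in particular Gaussian models: long memory moving averages (Sly and Heyde, 2008) and, for the CCT, equicorrelated scores (Ota, 2026).

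We show that the maximal correlation need not decay at all. It only has to fall below $|\cos(\pi/\alpha)|$, and no larger constant will do. The main observation is that terms which are moderate for the whole sample are extreme for a shorter block. For stationary p-values, the usual assumption against clustering therefore already controls them inside such blocks. The maximal correlation is needed only to add up the blocks, whose number does not grow with $n$.

Section 2 gives the results on size and power. Section 3 shows by examples that the conditions are sharp, and Section 4 concludes. All proofs are in the appendices.

Throughout, either $1<\alpha<2$ and $-1\le\beta\le1$, or $(\alpha,\beta)=(1,0)$. The law $\mathbf S(\alpha,\beta)$ has characteristic function $\exp\{-|u|^\alpha[1-i\beta\tan(\pi\alpha/2)\operatorname{sign}u]\}$, read as $e^{-|u|}$ if $\alpha=1$. Its distribution function is $F$, and $Q(p)=F^{-1}(1-p)$. If $W$ has this law, then
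$$x^\alpha\Pr(\pm W>x)\to c_\alpha(1\pm\beta)\quad\text{as }x\to\infty, \tag{2}$$
with $c_\alpha>0$ (Nolan, 2020). A *segment* is a set of consecutive indices, and $\operatorname{sd}$ denotes standard deviation. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 2 Stable Combination Test

Let $p_1,\dots,p_n$ be p-values and let $w_1,\dots,w_n$ be positive weights with sum one. Both may depend on $n$. The SCT statistic is
$$T_n=\sum_{i=1}^nY_i,\qquad Y_i=b_iQ(p_i),\qquad b_i=w_i\Big(\sum_{j=1}^nw_j^\alpha\Big)^{-1/\alpha}.$$
The test rejects the global null $\mathbf H_0$ at level $s\in(0,1)$ if $T_n>t_s=Q(s)$. Put $v_i=b_i^\alpha$ and $v(I)=\sum_{i\in I}v_i$, so that $\sum_iv_i=1$. The weights are called *comparable* if $c/n\le w_i\le C/n$ for all $i$ and $n$.

**Assumption 1.** Under $\mathbf H_0$ each $p_i$ is uniform on $(0,1)$, and $\max_iv_i\to0$.

**Remark 1.** The condition on the weights is not displayed in Ling and Rho (2021), but their theorem needs it too. Suppose that $p_1=p_2$, that $p_2,\dots,p_n$ are independent, and that $v_1=v_2\to1/2$. Then $T_n$ converges in distribution to $2^{1-1/\alpha}Q(p_1)$.

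### 2.1 Size

For an array $X=(X_1,\dots,X_n)$, define
$$\rho_X(m)=\sup_{n,k}\ \sup_{f,g}\ \big|\operatorname{corr}\{f(X_1,\dots,X_k),\,g(X_{k+m},\dots,X_n)\}\big|,$$
where $f$ and $g$ are square integrable. Write $\rho(m)$ for this coefficient of the null p-values. Also put
$$D_I(x)=\sum_{i<j;\ i,j\in I}\Pr(|Y_i|>x,\ |Y_j|>x).$$
Let $\mathcal A$ be the class of finite unions of bounded intervals $(a,b]$ whose closures avoid $0$. For a given $A\in\mathcal A$, let $E_I$ be the event that $Y_i\notin A$ for all $i\in I$.

**Assumption 2.** For each $A\in\mathcal A$, $\Pr(E_I\cap E_J)-\Pr(E_I)\Pr(E_J)\to0$ uniformly over disjoint adjacent segments $I$ and $J$.

**Assumption 3.** There is an $m\ge1$ with $\rho(m)<|\cos(\pi/\alpha)|$.

**Assumption 4.** For each $\varepsilon>0$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \inf\sum_{l=1}^LD_{I_l}(\varepsilon)=0,$$
where the infimum is over partitions of $\{1,\dots,n\}$ into segments $I_1,\dots,I_L$.

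**Assumption 5.** There is a constant $C$ such that $D_I(x)\le C$ for all $n$, all $0<x\le1$ and all segments $I$ with $v(I)\le x^\alpha$.

Assumptions 2 and 4 are the long-range and short-range conditions on extremes used by Ling and Rho (2021). Assumption 3 takes the place of (1). It reads $\rho(m)<1$ for the CCT, and $\rho(m)<1/2$ for $\alpha=1.5$. Assumption 5 involves only pairs of p-values. It holds, for example, if their joint densities are uniformly bounded.

**Theorem 1.** *Let Assumptions 1–4 hold, together with one of the following conditions:*

*(i) $p_1,p_2,\dots$ is a strictly stationary sequence that does not depend on $n$, and the weights are comparable.*

*(ii) Assumption 5 holds.*

*Then, under $\mathbf H_0$,*
$$T_n\xrightarrow{d}\mathbf S(\alpha,\beta).$$
*If $\rho(m)\to0$, however slowly, Assumptions 2 and 3 hold automatically. Under (1), so does Assumption 5.*

The proof is in Appendix B.

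**Remark 2.** By its last two sentences, Theorem 1 contains Theorem 1(ii) of Ling and Rho (2021). In case (i), their rate condition can simply be deleted. Model 1 in Section 3 shows that p-values which are not $\rho$-mixing are covered as well. Tyran-Kamińska (2010) allows a weaker short-range condition than Assumption 4, but assumes strong mixing and either (1) or the negligibility of the truncated sum.

Now suppose that the p-values come from jointly normal scores $Z$. Then $\rho_Z(m)$ is the largest canonical correlation between $(Z_i)_{i\le k}$ and $(Z_i)_{i\ge k+m}$, with the supremum taken over $k$ and $n$ (Kolmogorov and Rozanov, 1960). No other feature of the correlation matrix has to be checked.

**Theorem 2.** *Let $Z_1,\dots,Z_n$ be jointly normal with standard marginals, let each $p_i$ be a function of $Z_i$, and let Assumption 1 hold. If $\rho_Z(1)<1$, then Assumptions 2, 4 and 5 hold. Consequently, the CCT statistic converges to $\mathbf S(1,0)$. For $1<\alpha<2$, $T_n\xrightarrow{d}\mathbf S(\alpha,\beta)$ if also $\rho_Z(m)<|\cos(\pi/\alpha)|$ for some $m$.*

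The proof is in Appendix C.

**Remark 3.** Theorem 2 allows one-sided or two-sided p-values, arbitrary negligible weights and nonstationary correlations. Sly and Heyde (2008) treat equal weights and stationary moving averages with regularly varying coefficients. Ota (2026) shows that the one-sided CCT with common correlation $\sigma_n\downarrow0$ is exact if and only if $\sigma_n(\log n)^3\to0$. Those results are finer within their models and are not contained in Theorem 2.

### 2.2 Power

Let $X_i=\mu_i+Z_i$ with each $Z_i$ standard normal, and let $p_i=2[1-\Phi(|X_i|)]$.

**Assumption 6.** Let $S=\{i:\mu_i\ne0\}$.

1. The weights are comparable, and the null p-values $2[1-\Phi(|Z_i|)]$ satisfy the hypotheses of Theorem 1.
2. Either $\rho_Z(m)\to0$, or $Z$ is jointly normal with $\rho_Z(1)<1$.
3. $|S|=\lfloor n^\gamma\rfloor$ with $0<\gamma<1/\alpha$, and $|\mu_i|=\sqrt{2r\log n}$ on $S$, where $r>0$.

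**Theorem 3.** *Let $\beta>-1$ and let Assumption 6 hold. Define*
$$r_\alpha(\gamma)=\begin{cases}(1-\sqrt\gamma)^2,&\gamma\le\alpha^{-2},\\ (\alpha-1)(1/\alpha-\gamma),&\gamma>\alpha^{-2}.\end{cases}$$
*Then $\Pr(T_n>t_s)\to1$ if $r>r_\alpha(\gamma)$, and $\Pr(T_n>t_s)\to s$ if $r<r_\alpha(\gamma)$.*

The proof is in Appendix D.

Ling and Rho (2021, Theorem 2) prove consistency for $r>(\sqrt\alpha-\sqrt\gamma)^2$ and $\gamma<1/2$, without requiring comparable weights. That threshold increases with $\alpha$, whereas $r_\alpha(\gamma)\le(1-\sqrt\gamma)^2$. At $\alpha=1$, $r_\alpha$ is the known boundary of the CCT (Liu and Xie, 2020; Ota, 2026). As $\alpha\to2$, it tends to the optimal boundary for independent tests (see Donoho and Jin, 2004).

## 3 Sharpness Results

We consider three null models with equal weights. In each, $U_i$ and $V_i$ are independent uniform variables, independent of everything else.

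1. **Long memory.** Let $0<d<1/2$. Let $(G_i)$ be stationary Gaussian with standard marginals and spectral density proportional to $|1-e^{i\lambda}|^{-2d}$. Set $p_i=[1+\Phi(G_i)]/3$ if $U_i\in(1/3,2/3)$, and $p_i=U_i$ otherwise.

2. **Common factor.** Use the same definition with $G_i=G_1$ for all $i$.

3. **Scattered clusters.** Let $\kappa(m)>0$ be nonincreasing with $\sum_j\kappa(2^j)=\infty$. For each integer $K\ge1$, choose $\ell_K$ such that
$$\Lambda=\sum_{t\le\ell_K}\kappa(Kt)/t\ge4\pi K^4,$$
and put $g(t)=\kappa(Kt)/(\Lambda t)$ for $1\le t\le\ell_K$. Let $K=K_n\to\infty$ so slowly that $K\le\log n$ and $K\ell_K\le n/4$. Fix an integer $M\ge\max\{2,4/\kappa(n)\}$.

   A chain has a uniform starting point in $\{1,\dots,n\}$, a number of points uniform on $\{1,\dots,K\}$, and independent gaps with law $g$. Retain the chain with probability $1/M$. Let $\mathcal C$ be the chain if it is retained and stays in $\{1,\dots,n\}$, and the empty set otherwise. Let $\mathcal B$ be the union of $M$ independent copies of $\mathcal C$. With $\lambda_i=\Pr(i\in\mathcal B)$ and $\delta=\sqrt K/n$, set
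$$p_i=\begin{cases}\delta+\lambda_iV_i/3,& i\in\mathcal B\text{ and }U_i\in(1/3,2/3),\\ (1+V_i)/3,&U_i\in(\delta,\delta+\lambda_i/3],\\ U_i,&\text{otherwise.}\end{cases}$$
   This definition is used for large $n$. For the remaining $n$, set $p_i=U_i$.

**Theorem 4.** *All three models satisfy Assumptions 1, 2 and 4. Models 1 and 2 are strictly stationary and satisfy Assumption 5.*

*(i) In Model 1, $\rho(m)=\sin\pi d$ for every $m$. Let $1<\alpha<2$. If $\sin\pi d=|\cos(\pi/\alpha)|$, then $T_n$ converges to the convolution of $\mathbf S(\alpha,\beta)$ with a nondegenerate normal law. If $\sin\pi d>|\cos(\pi/\alpha)|$, then $\Pr(T_n>t_s)\to1/2$ for every $s$.*

*(ii) In Model 2, the CCT statistic converges to a law other than $\mathbf S(1,0)$.*

*(iii) In Model 3, $\rho(m)\le\kappa(m)$ for all $m$, and $(T_n)$ is not tight.*

The proof is in Appendix E.

Parts (i) and (ii) show that, for every $\alpha\in[1,2)$, Theorem 1 fails if equality is allowed in Assumption 3. The mixed limit in (i) is the phenomenon found by Sly and Heyde (2008) at Hurst index $1/\alpha$. Part (iii) shows that Assumption 5 cannot be omitted for general arrays: without it, no rate weaker than (1) suffices. Bradley (1987) established optimality of this kind for the central limit theorem.

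## 4 Conclusion

Once pairs of extremes are controlled at every scale, the exactness of the SCT depends on the level of the maximal correlation and not on its rate of decay. The critical level is $|\cos(\pi/\alpha)|$. For stationary p-values with comparable weights, the control of pairs follows from the usual short-range condition. For normal scores, it follows from $\rho_Z(1)<1$.

## Appendix A. Technical Lemmas

For $0<\rho_0<1$, define $q\in(1,2)$ by
$$\frac1q=\frac12+\frac{\arcsin\rho_0}{\pi}. \tag{A.1}$$

Lemma A.1 is a quantitative Hilbert space form of the upper estimate for basic sequences of Gurariĭ and Gurariĭ (1971) and James (1972). It is used as a tool, and no priority is claimed for it. The proof adapts the argument of Helson and Szegő (1960) to matrices and uses two published facts.

* The operator norm distance from an $N\times N$ matrix to the upper triangular matrices is the largest norm of its corners with rows $k+1,\dots,N$ and columns $1,\dots,k$ (Arveson, 1975).
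* If $f$ is holomorphic near the numerical range $\mathcal W=\{z^*Hz:\|z\|=1\}$ of a matrix $H$, then $\|f(H)\|\le(1+\sqrt2)\max_{\mathcal W}|f|$ (Crouzeix and Palencia, 2017).

**Lemma A.1.** *Let $x_1,\dots,x_N$ lie in a real Hilbert space. Suppose that $|\langle x,y\rangle|\le\rho_0\|x\|\|y\|$ for all $k$, all $x\in\operatorname{span}(x_1,\dots,x_k)$ and all $y\in\operatorname{span}(x_{k+1},\dots,x_N)$. Then*
$$\Big\|\sum_ix_i\Big\|^2\le\frac{20}{1-\rho_0}\Big(\sum_i\|x_i\|^q\Big)^{2/q}.$$

*Proof.* Discard zero vectors. The others are linearly independent because $\rho_0<1$. Put $c_i=\|x_i\|^{q/2}$, and let $G$ be the Gram matrix of the vectors $x_i/c_i$. Write $G=U^TU=L^TL$ with $U$ upper and $L$ lower triangular, and put $O=LU^{-1}$.

If $a$ is supported on $\{1,\dots,k\}$ and $b$ on $\{k+1,\dots,N\}$, then so are $U^{-1}a$ and $L^{-1}b$, respectively. Hence
$$|b^TOa|=|(L^{-1}b)^TG(U^{-1}a)|\le\rho_0\|a\|\|b\|.$$
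Arveson's formula gives an upper triangular $R$ with $\|O-R\|\le\rho_0$. The matrix $H=L^TRU$ is upper triangular. Since $G=L^TOU$,
$$|z^*Hz-z^*Gz|\le\rho_0\,z^*Gz\qquad(z\in\mathbb C^N).$$
It follows that $\|G\|\le\|H\|/(1-\rho_0)$, and that the eigenvalues $\lambda_i=H_{ii}$ satisfy $|\lambda_i|\le2G_{ii}$. It also follows that the numerical range $\mathcal W$ of $H$ lies in $\{\zeta\ne0:|\arg\zeta|\le\varphi\}$, where $\varphi=\arcsin\rho_0$.

Fix $1<p<\pi/(2\varphi)$ and put
$$\sigma=\sum_i|\lambda_i|^p,\qquad B(\zeta)=\prod_i\frac{\zeta^p-\lambda_i^p}{\zeta^p+\overline{\lambda_i^p}}.$$
We have $\operatorname{Re}\zeta^p>0$ near $\mathcal W$, so each factor is holomorphic there with modulus at most one. The Cayley–Hamilton theorem gives $B(H)=0$.

Let $\zeta\in\mathcal W$. If $|\zeta|^p\ge2\sigma$, then
$$|1-B(\zeta)|\le\sum_i\frac{2|\lambda_i|^p}{|\zeta^p+\overline{\lambda_i^p}|}\le4\sigma|\zeta|^{-p}.$$
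Otherwise use $|1-B(\zeta)|\le2$. In both cases $|\zeta\{1-B(\zeta)\}|\le4\sigma^{1/p}$. The Crouzeix–Palencia inequality now gives $\|H\|\le10\sigma^{1/p}$, and therefore
$$\|G\|\le\frac{20}{1-\rho_0}\Big(\sum_iG_{ii}^p\Big)^{1/p}.$$

Let $p$ increase to $\pi/(2\varphi)$. At this value, $1+1/p=2/q$ and $G_{ii}^p=\|x_i\|^q$. The claim follows from $\|\sum x_i\|^2\le\|G\|\sum c_i^2$. ∎

**Lemma A.2.** *Suppose that $\rho_X(m)\le\rho_0$. Let $\xi_i$ be a bounded function of $X_i$, and let $I_1,\dots,I_L$ be segments that partition $\{1,\dots,n\}$. Then, with $C$ depending only on $m$ and $\rho_0$,*
$$\operatorname{sd}\Big(\sum_i\xi_i\Big)\le C\Big(\sum_{l=1}^L\Big\|\sum_{i\in I_l}|\xi_i|\Big\|_2^q\Big)^{1/q}.$$

*Proof.* Number the segments from left to right and fix a residue class modulo $m$. Let $x_l$ be the sum of $\xi_i-E\xi_i$ over the members of that class in $I_l$. These vectors satisfy the hypothesis of Lemma A.1, and $\|x_l\|_2\le\|\sum_{i\in I_l}|\xi_i|\|_2$. Add the resulting bounds over the $m$ classes. ∎

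Write $N_I(x)=\#\{i\in I:|Y_i|>x\}$. By (2),
$$EN_I(x)\le Cv(I)x^{-\alpha},\qquad EN_I(x)^2=EN_I(x)+2D_I(x). \tag{A.2}$$

For $0<t\le1$, every segment can be cut into at most $3/t$ segments, each of which is a singleton or has $v$-mass at most $t$. Indeed, in such a partition with the fewest parts, any two neighbors have total mass above $t$. We call this a *$t$-partition*.

**Lemma A.3.** *Let Assumption 1 hold.*

*(a) If $\rho(m)\to0$, then Assumptions 2 and 3 hold.*

*(b) Condition (1) implies Assumption 5.*

*(c) Assumption 4 and condition (i) of Theorem 1 imply Assumption 5.*

*Proof.* (a) Assumption 3 is immediate. Deleting the first $m$ indices of the right-hand segment bounds the absolute difference in Assumption 2 by $\rho(m)+Cm\max_iv_i$. Let $n\to\infty$ and then $m\to\infty$.

(b) We use the classical splitting argument (see Ibragimov, 1975). Let $\chi(t)\le\sqrt t$ be the smallest constant such that
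$$\operatorname{Var}\Big(\sum_{i\in I}\xi_i\Big)\le\chi(t)^2\sum_{i\in I}\operatorname{Var}\xi_i$$
for all $n$, all segments with $|I|\le t$ and all bounded functions $\xi_i$ of $p_i$.

Let $t\ge9$, and label $I$ by integers in $(0,t]$. The interval $(t/3,2t/3]$ contains at least $\sqrt t/6$ disjoint windows of length $\sqrt t$. One of them carries at most a fraction $6/\sqrt t$ of $\sum\operatorname{Var}\xi_i$. This window and the two pieces beside it each have at most $2t/3$ elements, so
$$\chi(t)\le\chi(2t/3)\{1+\rho(\lfloor\sqrt t\rfloor)+3t^{-1/4}\}.$$
For $t=9(3/2)^j$ we have $\lfloor\sqrt t\rfloor\ge2^{\lfloor j/4\rfloor}$. Thus (1) makes $\chi$ bounded, and $\operatorname{Var}N_I(x)\le C\,EN_I(x)$. Now apply (A.2).

(c) Choose constants with $c_1n^{-1/\alpha}\le b_i\le c_2n^{-1/\alpha}$. Let $v(I)\le x^\alpha$ and $\ell=|I|\ge1$. Then $x\ge c_1(\ell/n)^{1/\alpha}$, so $|Y_i|>x$ implies $|Q(p_i)|>(c_1/c_2)\ell^{1/\alpha}$. By stationarity, $N_I(x)$ is stochastically dominated by the count $N_{\{1,\dots,\ell\}}(\varepsilon)$ computed *at sample size $\ell$*, where $\varepsilon=c_1^2/c_2$.

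By Assumption 4 there is a fixed $L$ such that, for all large $\ell$, some partition into $L$ segments has $\sum_lD_{I_l}(\varepsilon)\le1$. By the Cauchy–Schwarz inequality and (A.2), the second moment of the count is then at most $L(C\varepsilon^{-\alpha}+2)$. For the finitely many remaining $\ell$, it is at most $\ell^2$. ∎

**Lemma A.4.** *Let $q'=q/(q-1)$ and fix $0<\eta<2/(1+\rho_0)-1$. Let $(\tau_{ij})$ be symmetric with $|\tau_{ij}|\le\rho_0$. Suppose that, for every $\delta>0$, each row has at most $C\delta^{-q'}$ entries with $|\tau_{ij}|>\delta$. Then, for all $\theta>0$ and $u_i\in[0,1]$,*
$$\sum_{i,j}(u_iu_j)^{1/(1+|\tau_{ij}|)}\le e^{2\theta}\Big(\sum_iu_i\Big)^2+C_\theta\sum_iu_i^{1+\eta}.$$

*Proof.* Discard indices with $u_i=0$, and define integers $k_i\ge1$ by $e^{-k_i}<u_i\le e^{1-k_i}$. If $|\tau_{ij}|\le\theta/\max(k_i,k_j)$, the $(i,j)$ term is at most $e^{2\theta}u_iu_j$.

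For the other terms we may assume $k_j\ge k_i$, at the cost of a factor two. Given $i$ and $k\ge k_i$, at most $C(k/\theta)^{q'}$ of them have $k_j=k$. Each is at most $\exp\{(2-k_i-k)/(1+\rho_0)\}$. Summing over $k$ gives at most
$$C_\theta k_i^{q'}e^{-2k_i/(1+\rho_0)}\le C_\theta' u_i^{1+\eta}.\qquad∎$$

## Appendix B. Proof of Theorem 1

By Lemma A.3, it suffices to treat case (ii). Let $\tilde Y_i$ be independent variables with the same marginals as the $Y_i$. By strict stability, $\tilde T_n=\sum\tilde Y_i$ has law $\mathbf S(\alpha,\beta)$. For $0<\varepsilon\le1$, write
$$T_n=\sum_iY_i1\{|Y_i|>\varepsilon\}+\sum_iY_i1\{|Y_i|\le\varepsilon\}=:A_n+B_n,$$
and decompose $\tilde T_n=\tilde A_n+\tilde B_n$ in the same way.

*Small terms.* Choose $\rho_0$ with $\rho(m)<\rho_0<|\cos(\pi/\alpha)|$. Since $|\cos(\pi/\alpha)|=\sin(\pi/\alpha-\pi/2)$, (A.1) gives $q>\alpha$.

For $0<x\le1$, put $\xi_i=Y_i1\{x<|Y_i|\le2x\}$ and take an $x^\alpha$-partition of $\{1,\dots,n\}$. On each part $I$,
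$$\Big\|\sum_{i\in I}|\xi_i|\Big\|_2\le2x\|N_I(x)\|_2\le Cx.$$
This is trivial for singletons, and follows from (A.2) and Assumption 5 otherwise. There are at most $3x^{-\alpha}$ parts, so Lemma A.2 gives $\operatorname{sd}(\sum\xi_i)\le Cx^{1-\alpha/q}$. Summing over $x=2^{-k}\varepsilon$, $k\ge1$, yields
$$\sup_n\operatorname{sd}(B_n)\le C\varepsilon^{1-\alpha/q}. \tag{B.1}$$
By independence and (2), we also have $\operatorname{sd}(\tilde B_n)\le C\varepsilon^{1-\alpha/2}$.

*Large terms.* This step is the standard Poisson approximation, as in Davis (1983) and Jakubowski and Kobus (1989). Let $\nu$ be the measure on $\mathbb R\setminus\{0\}$ with $\nu\{y:\pm y>x\}=c_\alpha(1\pm\beta)x^{-\alpha}$. Fix $A\in\mathcal A$, and choose $a>0$ with $A\subset\{|y|>a\}$. By (2) and Assumption 1, $\sum_i\Pr(Y_i\in A)\to\nu(A)$.

Given $0<t<1$, intersect a partition supplied by Assumption 4 with a $t$-partition. For large $n$, this gives a bounded number of segments $I_l$ with $v(I_l)\le t$ and $\sum_lD_{I_l}(a)\le t$. Put $\lambda(I)=\sum_{i\in I}\Pr(Y_i\in A)\le Cv(I)$. Bonferroni's inequalities give
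$$0\le\Pr(E_I)-\{1-\lambda(I)\}\le D_I(a).$$
Consequently,
$$\Big|\prod_l\Pr(E_{I_l})-e^{-\sum_l\lambda(I_l)}\Big|\le\sum_l\{D_{I_l}(a)+\lambda(I_l)^2\}\le Ct.$$
By Assumption 2, the product differs from $\Pr(E_{\{1,\dots,n\}})$ by $o(1)$. Hence $\Pr(E_{\{1,\dots,n\}})\to e^{-\nu(A)}$.

Convergence of the mean counts and of the void probabilities on $\mathcal A$ implies that the point process of the $Y_i$ converges to the Poisson process with intensity $\nu$ (Kallenberg, 1983, Theorem 4.7). Moreover, $\Pr(\max_i|Y_i|>x)\le Cx^{-\alpha}$. Therefore $A_n$ converges in distribution to the sum of the Poisson points outside $[-\varepsilon,\varepsilon]$. The independent array also satisfies Assumptions 2 and 4, so $\tilde A_n$ has the same limit.

*Conclusion.* Since $EB_n=E\tilde B_n$, the two steps give, for every real $u$,
$$\limsup_n\big|Ee^{iuT_n}-Ee^{iu\tilde T_n}\big|\le C|u|\big(\varepsilon^{1-\alpha/q}+\varepsilon^{1-\alpha/2}\big).$$
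Let $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 2

The use of hypercontractivity and of conditioning on the past follows Sly and Heyde (2008). If $(Z,Z')$ is standard bivariate normal with correlation $\tau$, the inequality of Nelson (1973) gives, for Borel sets $B$ and $B'$,
$$\Pr(Z\in B,\ Z'\in B')\le\{\Pr(Z\in B)\Pr(Z'\in B')\}^{1/(1+|\tau|)}. \tag{C.1}$$

Choose $\rho_0$ with $\rho_Z(1)<\rho_0<1$. Suppose that $\operatorname{Var}V\le1$ and that $N$ indices $j$ satisfy $|\operatorname{Cov}(V,Z_j)|>\delta$. Lemma A.1, applied to those $Z_j$ with suitable signs, gives $N\delta\le CN^{1/q}$. Thus
$$\#\{j:|\operatorname{Cov}(V,Z_j)|>\delta\}\le C\delta^{-q'}. \tag{C.2}$$

*Assumptions 4 and 5.* By (C.2), Lemma A.4 applies to the correlation matrix of $Z$ with its diagonal set to zero. Together with (C.1), it gives
$$D_I(x)\le C\{v(I)x^{-\alpha}\}^2+C\sum_{i\in I}(v_ix^{-\alpha})^{1+\eta}.$$
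This proves Assumption 5. For fixed $a>0$ and a $t$-partition $(J_l)$ of any segment, it also gives
$$\sum_lD_{J_l}(a)\le Ct+o(1), \tag{C.3}$$
which proves Assumption 4.

*Assumption 2.* Let $A$, $a$ and $\lambda(\cdot)$ be as in Appendix B. Let $J$ be a segment to the right of $k$. Put $\mathcal G=\sigma(Z_1,\dots,Z_k)$ and $M_J=\#\{i\in J:Y_i\in A\}$.

Let $Z'$ be a copy of $Z$ that is conditionally independent of $Z$ given $\mathcal G$. The pair $(Z,Z')$ is jointly normal. For $i,j\in J$, the numbers
$$\tau_{ij}=\operatorname{Cov}(Z_i,Z'_j)=\operatorname{Cov}\{E(Z_i\mid\mathcal G),Z_j\}$$
are symmetric and bounded in absolute value by $\rho_0$, also when $i=j$. By (C.2), they satisfy the hypotheses of Lemma A.4. The second moment of $E(M_J\mid\mathcal G)$ is the expected product of the counts for $Z$ and $Z'$. So (C.1) gives
$$\operatorname{Var}E(M_J\mid\mathcal G)\le(e^{2\theta}-1)\lambda(J)^2+C_\theta\max_iv_i^\eta.$$
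Since $\theta$ is arbitrary, this variance tends to zero uniformly in $k$ and $J$.

Now $0\le1_{E_J}-(1-M_J)\le M_J(M_J-1)/2$. Hence, uniformly over events $H\in\mathcal G$,
$$\big|\Pr(H\cap E_J)-\Pr(H)\{1-\lambda(J)\}\big|\le D_J(a)+o(1).$$
Let $I$ precede $J$, and apply this estimate successively to the parts $J_l$ of a $t$-partition of $J$, with $t$ small. By (C.3),
$$\Big|\Pr(E_I\cap E_J)-\Pr(E_I)\prod_l\{1-\lambda(J_l)\}\Big|\le Ct+o(1).$$
The same bound holds with $I$ empty. Letting $t\to0$ proves Assumption 2.

Finally, $\rho(m)\le\rho_Z(m)$, so Theorem 1 applies. ∎

## Appendix D. Proof of Theorem 3

Put $h(x)=Q(2[1-\Phi(|x|)])$, with positive and negative parts $h^+$ and $h^-$. Let $T_n^0=\sum_ib_ih(Z_i)$. By Theorem 1, $T_n^0\xrightarrow{d}\mathbf S(\alpha,\beta)$.

Choose $a\le1$ with $\alpha\gamma<a<\alpha$. Since $|X_i|$ is stochastically larger than $|Z_i|$,
$$E\Big[\sum_{i\in S}b_i\{h^-(X_i)+|h(Z_i)|\}\Big]^a\le Cn^{\gamma-a/\alpha}\to0.$$
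Hence $T_n=T_n^0+R_n+o_p(1)$, where $R_n=\sum_{i\in S}b_ih^+(X_i)$. By (2) and Mills' ratio, $\log h(x)\sim x^2/(2\alpha)$ as $|x|\to\infty$.

Define
$$\psi(y)=\gamma-y^2+\frac{(\sqrt r+y)^2-1}{\alpha},\qquad\Psi=\max_{0\le y\le\sqrt\gamma}\psi(y).$$
The maximum is attained at $y=\min\{\sqrt\gamma,\sqrt r/(\alpha-1)\}$, read as $\sqrt\gamma$ if $\alpha=1$. At $r=r_\alpha(\gamma)$, the first entry is the smaller one when $\gamma\le\alpha^{-2}$, and the second is otherwise. In both cases substitution gives $\Psi=0$. Since $\Psi$ is strictly increasing in $r$, it has the sign of $r-r_\alpha(\gamma)$.

Suppose that $\Psi<0$. With probability tending to one, $|Z_i|\le\sqrt{2\gamma\log n}$ for all $i\in S$. Integration against the normal density gives
$$\sum_{i\in S}b_iE\big[h^+(X_i)1\{|Z_i|\le\sqrt{2\gamma\log n}\}\big]\le n^{\Psi+o(1)}\to0.$$
Thus $R_n=o_p(1)$, and the power tends to $s$.

Suppose that $\Psi>0$. Choose $0<y<\sqrt\gamma$ with $\psi(y)>0$. Let $N$ count the $i\in S$ with $\operatorname{sign}(\mu_i)Z_i>y\sqrt{2\log n}$. Then $EN=n^{\gamma-y^2+o(1)}\to\infty$. There are two cases.

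* If $\rho_Z(m)\to0$, Lemma A.2 with singleton parts gives $\operatorname{sd}(N)\le n^{\gamma/q-y^2/2+o(1)}$ for every $q<2$.
* In the jointly normal case, (C.1), (C.2) and Lemma A.4 give $EN^2\le e^{2\theta}(EN)^2+C_\theta EN$ for every $\theta>0$.

In either case $N/EN\to1$ in probability. Each counted index contributes at least $n^{[(\sqrt r+y)^2-1]/\alpha+o(1)}$ to $R_n$. So $R_n\ge n^{\psi(y)+o(1)}$ with probability tending to one, and the power tends to one. ∎

## Appendix E. Proof of Theorem 4

In Models 1 and 2, the $p_i$ are clearly uniform. In Model 3, a mass $\lambda_i/3$ is exchanged uniformly between two disjoint intervals, so they are uniform there too.

Fix $\varepsilon>0$. In every model and for large $n$, the variables $Y_i1\{|Y_i|>\varepsilon\}$ coincide with those built from the independent $U_i$. In Model 3, this is because all changes occur within $(\delta,2/3)$ and $n\delta\to\infty$. Assumptions 2 and 4 follow. Lemma A.3(c) then gives Assumption 5 for Models 1 and 2.

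Below, $\tilde T_n=n^{-1/\alpha}\sum_iQ(U_i)$, which has law $\mathbf S(\alpha,\beta)$. We use the Csáki–Fischer theorem (see Bradley, 2005): if the pairs $(\xi_l,\zeta_l)$ are independent, then the maximal correlation between $(\xi_l)_l$ and $(\zeta_l)_l$ is the supremum of the maximal correlations of the pairs.

*Part (i).* Let $f=c|1-e^{i\lambda}|^{-2d}$ be the spectral density, and put $f_+=c(1-e^{i\lambda})^{-2d}$. The function $f_+$ is integrable, has only nonnegative frequencies, and satisfies $|\arg f_+|\le\pi d$. Hence $|f-f_+\cos\pi d|\le f\sin\pi d$. If trigonometric polynomials $a$ and $b$ have frequencies $\le0$ and $\ge1$, respectively, then
$$\Big|\int\bar abf\Big|=\Big|\int\bar ab\,(f-f_+\cos\pi d)\Big|\le\sin(\pi d)\Big(\int|a|^2f\int|b|^2f\Big)^{1/2}.$$
The Kolmogorov–Rozanov and Csáki–Fischer theorems give $\rho(m)\le\rho_G(1)\le\sin\pi d$.

The correlations of $G$ are asymptotic to $cj^{2d-1}$ at lag $j$ (Hosking, 1981), so $\operatorname{Var}\sum_{i\le n}G_i\sim c'n^{1+2d}$. Let $k$ be bounded and strictly monotone. Its first Hermite coefficient is nonzero. The higher Hermite terms contribute at most $C\sum_{i,j\le n}\operatorname{corr}(G_i,G_j)^2=o(n^{1+2d})$ to the variance of $\sum_{i\le n}k(G_i)$. Therefore
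$$n^{-1/2-d}\sum_{i\le n}\{k(G_i)-Ek(G_1)\}\xrightarrow{d}N(0,\sigma_k^2),\qquad\sigma_k>0, \tag{E.1}$$
and the variances converge as well.

Taking $k=\Phi$ gives
$$\operatorname{Var}\sum_ip_i\ge\operatorname{Var}\sum_iE(p_i\mid G)\ge cn^{1+2d}.$$
By Lemma A.2, this is impossible if $\rho(m)<\sin\pi d$ for some $m$. Thus $\rho(m)=\sin\pi d$ for all $m$.

Now take $k(x)=Q([1+\Phi(x)]/3)$. Given $G$, the differences $Q(p_i)-Q(U_i)$ are independent and uniformly bounded, with means $\{k(G_i)-Ek(G_1)\}/3$. Hence
$$T_n=\tilde T_n+\tfrac13n^{-1/\alpha}\sum_{i\le n}\{k(G_i)-Ek(G_1)\}+O_p(n^{1/2-1/\alpha}), \tag{E.2}$$
and the first two terms on the right are independent. The two cases in (i) are $1/2+d=1/\alpha$ and $1/2+d>1/\alpha$. Both conclusions follow from (E.1).

*Part (ii).* Equation (E.2) remains valid. For $\alpha=1$, the limit is a standard Cauchy variable plus an independent nondegenerate variable. The Cauchy characteristic function has no zeros, so this sum is not standard Cauchy.

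*Part (iii).* For a nonempty $c\subset\{1,\dots,n\}$ with $|c|\le K$, let $\omega(c)$ be the product of $g$ over its gaps. Then $\Pr(\mathcal C=c)=\omega(c)/(nKM)$.

If $j\le K$ gaps sum to $t$, one of them is at least $t/j$. Hence the $j$-fold convolution satisfies
$$g^{*j}(t)\le j\max_{u\ge t/j}g(u)\le\frac{j^2\kappa(t)}{\Lambda t}.$$
Fix $k$ and $m$ with $k+m\le n$, and put $\mathcal C_-=\mathcal C\cap[1,k]$ and $\mathcal C_+=\mathcal C\cap[k+m,n]$. For nonempty possible values $a$ and $b$, summing over the intermediate points gives
$$\Pr(\mathcal C_-=a,\ \mathcal C_+=b)\le\frac{\omega(a)\omega(b)}{nKM}\cdot\frac{K^3\kappa(m)}{\Lambda(\min b-\max a)}.$$

Consider functions $f(\mathcal C_-)$ and $h(\mathcal C_+)$. After subtracting constants, we may assume $f(\emptyset)=h(\emptyset)=0$. Define $f_u,h_t\ge0$ by
$$f_u^2=\sum_{\max a=u}f(a)^2\omega(a),\qquad h_t^2=\sum_{\min b=t}h(b)^2\omega(b).$$
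Then $\sum_uf_u^2\le nKM\|f\|_2^2$. Since $\sum_{\max a=u}\omega(a)\le K$, we also have $\sum_{\max a=u}|f(a)|\omega(a)\le\sqrt Kf_u$. The same bounds hold for $h$. The Hilbert matrix $\{1/(i+j-1)\}$ has norm $\pi$, so
$$|Efh|\le\frac{K^4\kappa(m)}{\Lambda\,nKM}\sum_{u\le k<t}\frac{f_uh_t}{t-u}\le\frac{\kappa(m)}4\|f\|_2\|h\|_2.$$
Both functions vanish outside an event of probability at most $1/M$. Thus $(Ef)^2\le\|f\|_2^2/M$, and likewise for $h$. Therefore
$$|\operatorname{corr}(f,h)|\le\frac{\kappa(m)/4+1/M}{1-1/M}\le\kappa(m).$$
The Csáki–Fischer theorem gives $\rho(m)\le\kappa(m)$.

For every $i$, $\Pr(i\in\mathcal C)\le(K+1)/(2nM)$, with equality if $n/4<i\le3n/4$. So $\lambda_i\le K/n$ for all $i$, and $\lambda_i\ge K/(4n)$ in that middle range. The event $\mathcal B=\emptyset$ has probability at least $(1-1/M)^M\ge1/4$. On this event, if $\beta>-1$ and $n$ is large, (2) gives
$$T_n\le\tilde T_n-c\sum_{n/4<i\le3n/4}(nU_i)^{-1/\alpha}\,1\{\sqrt K<nU_i\le\sqrt K+K/12\}.$$
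The summands are independent and lie in $[0,1]$. Since $\alpha\ge1$, their total mean is at least $c\log(1+\sqrt K/12)\to\infty$. By Chebyshev's inequality, their sum tends to infinity in probability. Hence $\liminf_n\Pr(T_n<-x)\ge1/4$ for every $x$, and $(T_n)$ is not tight.

For $\beta=-1$, Model 3 is to be used with $1-p_i$ in place of $p_i$. The statistic is then the negative of the one for $\beta=1$, and the assumptions and $\rho(m)$ are unaffected. ∎
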